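\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\uut}{\mathbf{t}}
\newcommand{\um}{\mathbf{m}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}{\operatorname{KL}}

\title{Minimum description length characterises\\ $e$-variable-approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potapov and Kalnishkan call a family of distributions $e$-variable-approximable if some estimator can be plugged into arbitrary $e$-variables for its members so that, after division by a constant factor, the result is an $e$-variable for the whole family. We characterise this property, for arbitrary families, by minimum description length (MDL). If any estimator works with a factor $C$, which may depend on the sample, then for a suitable code the two-part MDL estimator with half the usual penalty works with the factor $(1+\varepsilon)C^2$. The exponent $2$ is optimal. Every penalty weight in $(0,1)$ gives a polynomial bound, while the weight $0$ and all weights $\ge1$ can fail.

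We also find the price of plugging in for normal regression, and for logistic regression with bounded log-odds, over any closed convex parameter set. At every parameter, the optimal expected logarithm of the factor equals the expected maximal log-likelihood ratio, up to multiplicative and additive constants independent of the dimension.

For computable families and computable estimators on a countable space, approximability is equivalent to the plug-in formula for the randomness test of the class. It is also equivalent to minimising, up to a constant, the two-part description length defined by Kolmogorov complexity.
\end{abstract}

\section{Introduction}

\subsection{History}

Testing one distribution is usually much easier than testing a statistical model. The obvious way to reduce the second task to the first is to fit the model and test the fitted distribution. This uses the data twice, and in general it destroys validity.

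Algorithmic randomness offers a case where the reduction works. Levin's universal test \cite{levin,gacs} measures the evidence in a sample against a distribution, and its infimum over a class measures the evidence against the class \cite{bienvenu}. Vovk \cite{vovk97,vovk16} showed that for the Bernoulli model this infimum is attained, up to a constant factor, at a suitably rounded empirical frequency. For some standard models he also found computable estimators that follow the MDL principle \cite{rissanen} when parameters are encoded by their shortest programs \cite{vovk95,vovk97}.

Potapov and Kalnishkan \cite{pk} isolated a statistical property behind the first of these results. It is stated in terms of $e$-variables \cite{safe,rw}, and they called it $e$-variable-approximability. They gave sufficient conditions for families with one real parameter, treated uniform, Poisson, normal and Cauchy families among others, and deduced formulas for the randomness tests of these classes. They closed with two problems \cite[Section 5.2]{pk}. One is to characterise the admissible nets and to find those with the best normalising factor. The other is to bring the theory of MDL to bear on their construction.

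\subsection{Our contribution}

We show that the second problem is the key to the first. Our main result, Theorem~\ref{thm:main}, needs no assumptions on the family. It says that whatever an estimator achieves with a factor $C(x)$ is achieved, with the factor $(1+\varepsilon)C(x)^2$, by minimising
\[
\tfrac12\,(\text{code length of }s)-\log p_s(x)
\]
for a suitable code. In particular, a family is $e$-variable-approximable if and only if an estimator of this form approximates it. The theorem also says that every approximating estimator is already close to minimising a description length.

Theorem~\ref{thm:sharp} shows that the square cannot be avoided. It also shows that the characterisation holds for exactly the penalty weights in $(0,1)$. This is the opposite of the situation in density estimation, where the standard MDL risk bounds ask for a weight greater than $1$ \cite{bc}.

Theorem~\ref{thm:price} evaluates the optimal factor for normal regression and for logistic regression with bounded log-odds. The design is fixed, and the class of predictors is an arbitrary closed convex set. Up to constants, the expected logarithm of the factor is the effective number of parameters at the true distribution. One MDL estimator attains this at all parameters, and no procedure does better at even one of them.

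On the algorithmic side, Theorem~\ref{thm:equiv} gives, for computable families, the converse of \cite[Theorem 5]{pk}. It also shows that the two properties studied by Vovk, one about randomness and one about description length, are equivalent for computable estimators. Theorem~\ref{thm:ideal} shows that for such families no code has to be designed: Kolmogorov complexity competes with all effective estimators at once.

Several ingredients come from earlier work. The sufficiency half of Lemma~\ref{lem:kernel} is the opening computation in the proof of \cite[Lemma 1]{pk}, and the sum that appears there is a likelihood-weighted form of maximal leakage \cite{leakage}. The reversal of a kernel in Theorem~\ref{thm:main} is a non-algorithmic counterpart of symmetry of information \cite{lv}. The count in Example~\ref{ex:square} is modelled on weak colouring numbers of graphs \cite{ky}. Theorem~\ref{thm:price} uses local nets in the manner of Le Cam \cite{lecam}, a quantity close to Chatterjee's localised width \cite{chatterjee}, and known transportation and minoration inequalities.

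\section{Preliminaries}

\subsection{E-variables}

Let $\cP=\{\PP_\theta\}_{\theta\in\Theta}$ be a family of distributions on $\cX$ with finite densities $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. An \emph{$e$-variable} for a set of distributions is a measurable function $\cX\to[0,\infty]$ whose expectation is at most $1$ under each of them.

\begin{definition}\label{dfn:factor}
A \emph{net} is a finite or countable set $\cS\subseteq\Theta$. A \emph{rule} on $\cS$ is a collection of measurable functions $k(s\mid\cdot):\cX\to[0,1]$, $s\in\cS$, with sum $1$. An \emph{estimator} is a measurable map $\hat s:\cX\to\cS$, identified with the rule $k(s\mid x)=\II\{\hat s(x)=s\}$.

A measurable function $C:\cX\to[1,\infty]$ is a \emph{factor} for $k$ if
\begin{equation}\label{eq:plug}
e(x)=\sum_{s\in\cS}a(s,x)\,e_s(x),\qquad\text{where } a(s,x)=\frac{k(s\mid x)}{C(x)},
\end{equation}
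is an $e$-variable for $\cP$ whenever each $e_s$ is an $e$-variable for $\{\PP_s\}$. The family is \emph{$e$-variable-approximable} if some estimator has a finite constant factor.
\end{definition}

The last sentence is the definition of \cite{pk}, and rules include the partitions of unity used there. We allow $C$ to depend on $x$ because very simple models can fail to have a constant factor (Example~\ref{ex:disc}).

\begin{remark}
The existence of densities is no restriction. Suppose that a rule has an everywhere finite factor and that a set $A$ is null for all $\PP_s$, $s\in\cS$. Taking $e_s=\infty\cdot\II_A$ shows that $A$ is null for all $\PP_\theta$. So $\cP$ is dominated by a mixture of the $\PP_s$.
\end{remark}

\subsection{Description length}

\begin{definition}
A \emph{code} on $\cS$ is a function $w:\cS\to(0,1]$ with $\sum_sw(s)\le1$. For $\lambda\ge0$, a \emph{$\lambda$-MDL estimator} for $w$ is an estimator that minimises
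\[
\lambda\log\frac1{w(s)}-\log p_s(x)
\]
over $s\in\cS$ wherever the minimum exists. Ties may be broken in any measurable way.
\end{definition}

Thus $\lambda=0$ is maximum likelihood on the net, and $\lambda=1$ is ordinary two-part MDL.

We write $K$ for prefix complexity and $\um=2^{-K}$. The function $\um$ is a code, and it dominates every summable lower semicomputable (l.s.c.) non-negative function up to a constant factor \cite{lv}.

\subsection{Randomness tests}

Let $\cX$ be $\NN$ or $\RR^N$, and give the distributions on $\cX$ the L\'evy--Prokhorov metric. A \emph{uniform test} is an l.s.c.\ function $f(x\mid\PP,y)$ of a sample, a distribution and a binary string such that $f(\cdot\mid\PP,y)$ is always an $e$-variable for $\{\PP\}$. There is a uniform test $\uut$ with $f\le^\times\uut$ for every uniform test $f$ \cite{levin,gacs}. The test for the class $\cP$ is
\[
\uut^{\cP}(x\mid y)=\inf_{\theta\in\Theta}\uut(x\mid\PP_\theta,y).
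\]

\subsection{Organisation}

Section~\ref{sec:approx} contains the statistical results, which involve no computability. Section~\ref{sec:alg} contains the algorithmic ones. Section~\ref{sec:disc} gives the counterexamples and some open questions. Notation and the longer proofs are in the appendix.

\section{$E$-variable-approximability}\label{sec:approx}

\subsection{Main results for arbitrary families}

We first remove the $e$-variables from Definition~\ref{dfn:factor}.

\begin{lemma}\label{lem:kernel}
A function $C$ is a factor for a rule $k$ if and only if there is $G:\Theta\times\cS\to[0,1]$ such that $\sum_sG(\theta,s)\le1$ for all $\theta$ and, for all $\theta$ and $s$,
\begin{equation}\label{eq:kernel}
a(s,x)\,p_\theta(x)\le G(\theta,s)\,p_s(x)\quad\text{for $\mu$-almost all }x.
\end{equation}
\end{lemma}

We call such a $G$ a \emph{kernel} for $(k,C)$. In particular, the least constant factor of an estimator $\hat s$ is
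\[
\sup_\theta\sum_{s\in\cS}\ \operatorname*{ess\,sup}_{x:\ \hat s(x)=s}\frac{p_\theta(x)}{p_s(x)}.
\]

\begin{theorem}\label{thm:main}
Let $C$ be a factor for a rule $k$ on a net $\cS$, and let $b>1$. There is a code $w$ on $\cS$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $k$ is an estimator and $0<\lambda<1$, then every $\lambda$-MDL estimator for $w$ has the factor
\[
b^{\kappa-1}C(x)^\kappa,\qquad \kappa=\max\Big\{\frac1\lambda,\frac1{1-\lambda}\Big\}.
\]
For $\lambda=1/2$ this is $bC(x)^2$.
\item For any $k$, the rule proportional to $w(s)p_s(x)^2$ has the factor $bC(x)^2$. It may be defined arbitrarily where these weights cannot be normalised.
\item For all $s$ and almost all $x$,
\[
a(s,x)\sum_{t\in\cS}w(t)p_t(x)\le b\,w(s)p_s(x).
\]
In particular, if $k$ is an estimator, then almost everywhere it minimises the ordinary two-part description length to within $\log(bC(x))$ bits.
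\end{enumerate}
\end{theorem}

The idea is to view the kernel as a Markov chain on the net, take an almost stationary code, and reverse time.

\begin{proof}
Let $G$ be a kernel for $(k,C)$, and regard its restriction to $\cS\times\cS$ as a matrix. For any code $v$, written as a row vector, put
\[
w=\Big(1-\frac1b\Big)\sum_{j\ge0}b^{-j}\,vG^j .
\]
Then $w$ is a code and
\begin{equation}\label{eq:stat}
\sum_{t\in\cS}w(t)G(t,s)\le b\,w(s)\qquad(s\in\cS).
\end{equation}
The rest of the proof applies to any code satisfying \eqref{eq:stat}.

To get (c), take $\theta=t$ in \eqref{eq:kernel}, multiply by $w(t)$ and sum over $t$. For (a) and (b), define
\[
H(s,t)=\frac{w(t)G(t,s)}{b\,w(s)},\qquad G'(\theta,t)=\sum_{s\in\cS}G(\theta,s)H(s,t).
\]
By \eqref{eq:stat}, the rows of $H$ have sums at most $1$, and hence so do those of $G'$. We show that $G'$ is a kernel in both cases.

Fix $\theta$, and discard a null set so that \eqref{eq:kernel} holds whenever its first parameter lies in $\cS\cup\{\theta\}$. Only points with $c=C(x)<\infty$ and $p_\theta(x)>0$ need checking. Fix one and omit it from the densities. For any $s$ with $k(s\mid x)>0$, inequality \eqref{eq:kernel} gives $p_s>0$ and $\sup_{t\in\cS}p_t\le c\,p_s/k(s\mid x)$. Since $w$ is summable, $w(t)^\lambda p_t$ attains a positive maximum, and $\Sigma=\sum_tw(t)p_t^2$ lies in $(0,\infty)$.

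(a) Let $s$ be the value of the given estimator, $t$ the value of the MDL estimator, and $R=p_s/p_t$. Inequality \eqref{eq:kernel} at the parameter $t$ and the choice of $t$ give, respectively,
\[
G(t,s)\ge\frac1{cR},\qquad \frac{w(t)}{w(s)}\ge R^{1/\lambda}.
\]
Hence $R\ge1/c$ and $R^\gamma\le bc\,H(s,t)$, where $\gamma=1/\lambda-1>0$.

If $\gamma\ge1$, then $R=R^\gamma R^{1-\gamma}\le bc^\gamma H(s,t)$. If $\gamma<1$, then $R\le(bc)^{1/\gamma}H(s,t)$, because $H\le1$. As $\kappa-1=\max\{\gamma,1/\gamma\}$, in both cases $R\le(bc)^{\kappa-1}H(s,t)$. Therefore
\[
p_\theta\le c\,G(\theta,s)\,R\,p_t\le b^{\kappa-1}c^\kappa\,G'(\theta,t)\,p_t .
\]

(b) For $s,t\in\cS$, the geometric mean of \eqref{eq:kernel} at $\theta$ and at $t$ is
\[
k(s\mid x)\sqrt{p_\theta p_t}\le c\sqrt{G(\theta,s)G(t,s)}\;p_s .
\]
Summing over $s$ and applying the Cauchy--Schwarz inequality, we get
\[
p_\theta p_t\le c^2\,\Sigma\sum_s\frac{G(\theta,s)G(t,s)}{w(s)}=\frac{bc^2\,\Sigma}{w(t)}\,G'(\theta,t).
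\]
Multiplication by $w(t)p_t/(bc^2\Sigma)$ turns this into \eqref{eq:kernel} for the new rule.
\end{proof}

\begin{corollary}
A family is $e$-variable-approximable if and only if some $\frac12$-MDL estimator has a finite constant factor. If $C_*$ is the infimum of the constant factors of all estimators, and $C_{\mathrm{MDL}}$ the infimum over $\frac12$-MDL estimators, then
\[
C_*\le C_{\mathrm{MDL}}\le C_*^2 .
\]
\end{corollary}

Neither the exponent nor the range of $\lambda$ can be improved.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\alph*)]
\item For every integer $d\ge2$ there is a finite family with $C_*\le2d+1$ for which every constant factor of a $\lambda$-MDL estimator is at least $d(d-1)/8$, whatever the net, the code and $\lambda\ge0$.
\item There is a countable family with $C_*\le3$ for which no $\lambda$-MDL estimator with $\lambda=0$ or $\lambda\ge1$ has a finite constant factor, whatever the net and the code.
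\end{enumerate}
\end{theorem}

The proof consists of Examples~\ref{ex:square}--\ref{ex:ml}.

Once one approximating estimator is known, for instance an MDL estimator, all the others can be described.

\begin{proposition}\label{prop:nets}
Let $\hat s$ have a finite constant factor. An estimator $\hat t$, on any net, has a finite constant factor if and only if there is $L<\infty$ such that
\begin{enumerate}[label=(\roman*)]
\item $p_{\hat s(x)}(x)\le L\,p_{\hat t(x)}(x)$ for almost all $x$;
\item for each $s$ there are at most $L$ values $t$ with $\PP_s(\hat s=s,\ \hat t=t)>0$.
\end{enumerate}
\end{proposition}

\subsection{The optimal factor in convex regression}

We now evaluate the best factor in two models. In both, $\Theta\subseteq\RR^N$ is a non-empty closed convex set, thought of as the values of a class of predictors at $N$ design points.
\begin{itemize}
\item In the \emph{normal model}, $\PP_\theta=\mathcal N(\theta,I_N)$.
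\item In the \emph{logistic model}, $\Theta\subseteq[-B,B]^N$ for some $B>0$, and $\PP_\theta$ is the law of $N$ independent bits with log-odds $\theta_1,\dots,\theta_N$.
\end{itemize}
The same formulas define $\PP_\eta$ for every $\eta\in\RR^N$. For $\theta\in\Theta$ put
\[
W(\theta)=\EE_\theta\ln\frac{\max_{t\in\Theta}p_t(X)}{p_\theta(X)} .
\]

\begin{theorem}\label{thm:price}
There is a constant $c$, absolute in the normal model and depending only on $B$ in the logistic model, such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item For every factor $C$ of every rule, and every $\theta\in\Theta$,
\[
\EE_\theta\ln C(X)\ge W(\theta)/c .
\]
\item There is a $\frac12$-MDL estimator with a factor $C$ such that, for every $\theta\in\Theta$,
\[
\EE_\theta\ln C(X)\le c\,(W(\theta)+1).
\]
More generally, let $\eta\in\RR^N$, let $\theta\in\Theta$ minimise $\KL(\PP_\eta\|\PP_\theta)$, and let $\Delta$ be the minimum. Then
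\[
\EE_\eta\ln C(X)\le c\Big(W(\theta)+1+\sqrt{(W(\theta)+1)\Delta}\Big).
\]
\end{enumerate}
\end{theorem}

The last bound concerns power. Once the divergence $\Delta$ of an alternative from the model is large compared with $W(\theta)+1$, the normalisation costs only a small fraction of $\Delta$.

\begin{remark}
The function $W$ counts effective parameters. In the normal model, let $\theta+U$ be the least squares estimate. The log-likelihood ratio is $\langle X-\theta,U\rangle-\|U\|^2/2$, and $\|U\|^2\le\langle X-\theta,U\rangle$ by convexity. So $W(\theta)$ lies between $\mathrm{df}/2$ and $\mathrm{df}$, where $\mathrm{df}=\EE_\theta\langle X-\theta,U\rangle$ is the usual number of degrees of freedom.

For an affine subspace of dimension $d$, we have $W=d/2$. For the cone of non-decreasing sequences, $W$ approaches $N/2$ at steep sequences, so any constant factor is exponential in $N$. At constant sequences, however, $W=\frac12\sum_{i\le N}1/i$ \cite{almt}, and there the estimator in (b) pays $O(\log N)$ bits on average.
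\end{remark}

\section{Randomness tests for a class and ideal MDL}\label{sec:alg}

In this section $\cX$ is $\NN$ with counting measure or $\RR^N$ with Lebesgue measure.

\begin{definition}\label{dfn:comp}
We call $\cP$ \emph{computable} if it comes with a net $\cS$, identified with a decidable set of natural numbers, such that
\begin{itemize}
\item the maps $(s,x)\mapsto p_s(x)$ and $s\mapsto\PP_s$ are computable, and the second is injective;
\item every $p_\theta$ is an almost everywhere limit of a sequence of densities $p_s$, $s\in\cS$.
\end{itemize}
A rule $k$ on $\cS$ and a function $C:\cX\to[1,\infty]$ form an \emph{effective pair} if $a(s,x)=k(s\mid x)/C(x)$ is l.s.c.
\end{definition}

Typically $\cS$ consists of all rational parameters, and a rule uses only a few of them. With $C=1$, effective pairs include computable estimators on $\NN$ and l.s.c.\ partitions of unity. They also include rounding to the nearest integer on $\RR$, with $C=\infty$ at the half-integers and $C=1$ elsewhere.

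\begin{theorem}\label{thm:equiv}
For a computable family and an effective pair $(k,C)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item A constant multiple of $C$ is a factor for $k$.
\item $\sum_{s}a(s,x)\,\uut(x\mid\PP_s,y)\le^\times\uut^{\cP}(x\mid y)$ for all $x$ and $y$.
\item $a(s,x)\,\um(\theta)p_\theta(x)\le^\times\um(s)p_s(x)$ for all $s,\theta\in\cS$ and all $x$.
\end{enumerate}
In particular, a computable estimator $\hat s$ on $\NN$ has a finite constant factor if and only if
\[
\uut^{\cP}(x\mid y)=^\times\uut(x\mid\PP_{\hat s(x)},y),
\]
and also if and only if
\[
K(\hat s(x))-\log p_{\hat s(x)}(x)=^+\inf_{\theta\in\cS}\big[K(\theta)-\log p_\theta(x)\big].
\]
\end{theorem}

For constant $C$, the implication from (i) to (ii) is due to Potapov and Kalnishkan \cite[Section 4]{pk}. The converse shows that their method loses nothing: in this setting, a plug-in formula for $\uut^{\cP}$ can hold only through approximability.

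The code in Theorem~\ref{thm:main} depends on the estimator to be matched. Kolmogorov complexity removes this dependence.

\begin{theorem}\label{thm:ideal}
Let $\cP$ be a computable family, let $0<\lambda<1$, and let $\hat t$ be a $\lambda$-MDL estimator for $\um$, so that it minimises $\lambda K(s)-\log p_s(x)$. If an estimator $\hat s$ has a factor $C$ and the pair $(\hat s,C)$ is effective, then $\hat t$ has the factor $c\,C(x)^\kappa$. Here $\kappa$ is as in Theorem~\ref{thm:main}, and $c$ depends on the family, the pair and $\lambda$, but not on $x$.
\end{theorem}

So the single estimator minimising $\frac12K(s)-\log p_s(x)$ pays, on each sample, at most twice as many bits as any effective competitor, plus a constant.

\section{Discussion}\label{sec:disc}

\subsection{Limits of the results}

The first example proves Theorem~\ref{thm:sharp}(a).

\begin{example}[The square is necessary]\label{ex:square}
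Let $\Theta$ be the $n=2^d$ vertices of the $d$-dimensional cube. Let $\cX$ consist of the vertices and the undirected paths with two edges. Put $\varepsilon=1/(4d^2)$. The distribution $\PP_v$ gives mass $2\varepsilon$ to each path with an end at $v$, mass $\varepsilon$ to each path with its middle at $v$, and the positive remainder to $v$. By Lemma~\ref{lem:kernel}, the estimator that fixes the vertices and sends each path to its middle has the factor $2d+1$.

Let a $\lambda$-MDL estimator have a finite constant factor $C$, with kernel $G$. Its net is all of $\Theta$, since only $\PP_v$ charges the point $v$. Each of the $nd/2$ edges can be written as $vs$ with $w(v)\ge w(s)$. On each of the $d-1$ paths $v,s,v'$, the estimator strictly prefers $v$ to $s$, so it chooses an end. A path is counted at most twice, so an end is chosen on at least $nd(d-1)/4$ paths.

If $t$ is the chosen end and $\theta$ the other one, \eqref{eq:kernel} gives $G(\theta,t)\ge1/C$. Two vertices are the ends of at most two paths. Hence $n\ge\sum_{\theta,t}G(\theta,t)\ge nd(d-1)/(8C)$.
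\end{example}

The disjoint union of the next two families proves Theorem~\ref{thm:sharp}(b).

\begin{example}[Ordinary MDL can fail]\label{ex:mdl}
Let $\Theta=\cX$ be the rooted tree in which a vertex $v$ of depth $j$ has $n_v=j+2$ children. Let $\PP_v$ put mass $1/2$ on $v$ and spread the rest evenly over its children. The estimator $\hat s(x)=x$ has the factor $2$.

Suppose that a $\lambda$-MDL estimator $\hat t$ with $\lambda\ge1$ has a finite constant factor $C$. By \eqref{eq:kernel}, $p_{\hat t(x)}(x)\ge1/(2C)$. Hence $\hat t(x)=x$ for all sufficiently deep $x$, and all such vertices are in the net. For a deep vertex $v$ and its child $x$ we then have $w(x)^\lambda\ge w(v)^\lambda/n_v$, so $w(x)\ge w(v)/n_v$. The total weight of a level is therefore eventually positive and non-decreasing. This contradicts $\sum w\le1$.
\end{example}

\begin{example}[Maximum likelihood can fail on every net]\label{ex:ml}
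Let $\Theta=\{0,1,2,\dots\}$, and let $\cX$ consist of $\Theta$ and the unordered pairs of distinct positive integers. Choose positive weights $q_{ij}$ on the pairs with sum $1/4$. Give the pair $\{i,j\}$ probability $q_{ij}$ under $\PP_0$, probability $2q_{ij}$ under $\PP_i$ and $\PP_j$, and probability $0$ otherwise. Put the remaining mass of $\PP_\theta$ on the point $\theta$. The estimator that fixes $\Theta$ and sends all pairs to $0$ has the factor $3$.

As before, a finite factor forces the net to be $\Theta$. Maximum likelihood then sends each pair to one of its members, so $G(i,j)+G(j,i)\ge1/C$. Summing over $1\le i<j\le n$ gives $C\ge(n-1)/2$ for every $n$.
\end{example}

The last example explains why Theorem~\ref{thm:price} uses factors that depend on the sample.

\begin{example}[A normal mean in a disc]\label{ex:disc}
In the normal model, let $\Theta$ be the closed unit disc in $\RR^2$. Suppose that some rule has a finite constant factor $C$, and take a point $\theta$ of the unit circle outside its net. Summing \eqref{eq:kernel} over $s$ gives
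\[
\frac1C\le\sum_sG(\theta,s)\frac{p_s(x)}{p_\theta(x)}
\]
almost everywhere, and hence everywhere by continuity. At $x=(1+r)\theta$ with $r\ge0$, the ratio equals $\exp(r\langle\theta,s-\theta\rangle-\|s-\theta\|^2/2)$. It is at most $1$ and tends to $0$ as $r\to\infty$, so the sum tends to $0$, a contradiction.

Thus this family is not $e$-variable-approximable. Yet $W\le1$, so Theorem~\ref{thm:price} supplies a factor whose expected logarithm is bounded on the model.
\end{example}

\subsection{Further research}

Our results say nothing about running time. It would be useful to attain the bound of Theorem~\ref{thm:price} in polynomial time, given an oracle for projection onto $\Theta$. We also do not know whether that theorem extends to i.i.d.\ samples from convex classes of bounded densities.

The estimator in Theorem~\ref{thm:ideal} need not be computable, so Theorem~\ref{thm:equiv} does not apply to it. We leave open when it satisfies the plug-in formula for $\uut^{\cP}$ itself.

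\appendix

\section{Notation}

\begin{itemize}
\item $\log$ is the binary logarithm and $\ln$ the natural one; $\KL$ is in natural units.
\item $\le^\times$, $=^\times$ and $=^+$ denote relations up to a multiplicative or additive constant that does not depend on the displayed variables.
\item $\EE_\theta$ is expectation under $\PP_\theta$, $\II$ is an indicator, and $\|\cdot\|$ is the Euclidean norm.
\item A set is \emph{$R$-separated} if its distinct points are at distance at least $R$. Euclidean balls are closed.
\item We put $0\cdot\infty=0/0=1/\infty=0$, and $r/0=\infty$ for $r>0$.
\end{itemize}

\section{Proofs about $e$-variable-approximability}

\subsection{Proofs of Lemma~\ref{lem:kernel} and Proposition~\ref{prop:nets}}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Given a kernel, the function \eqref{eq:plug} satisfies $\EE_\theta e\le\sum_sG(\theta,s)\EE_se_s\le1$.

Conversely, let $C$ be a factor. Let $G(\theta,s)$ be the supremum of $\EE_\theta[a(s,X)e_s(X)]$ over all $e$-variables $e_s$ for $\{\PP_s\}$. These can be chosen separately for each $s$, so $\sum_sG(\theta,s)\le1$. Taking $e_s=\II_A/\PP_s(A)$ gives
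\[
\int_Aa(s,x)p_\theta(x)\,\mu(\mathrm dx)\le G(\theta,s)\,\PP_s(A)
\]
for every measurable $A$, including those with $\PP_s(A)=0$. This is \eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
Let $\hat s$ have the constant factor $C$ and kernel $G$. Write $s\sim t$ if $\PP_s(\hat s=s,\ \hat t=t)>0$.

Suppose that $\hat t$ has the constant factor $C'$ and kernel $G'$. Almost everywhere on $\{\hat s=s,\ \hat t=t\}$ we have $p_s\le C'G'(s,t)p_t$ and $p_t\le Cp_s$. The first inequality gives (i). Together they give $G'(s,t)\ge1/(CC')$ when $s\sim t$, so (ii) holds with $L=CC'$.

Conversely, assume (i) and (ii), with $L\ge1$. Then $G'(\theta,t)=L^{-1}\sum_{s:\,s\sim t}G(\theta,s)$ has row sums at most $1$. For almost every $x$ with $p_\theta(x)>0$, the values $s=\hat s(x)$ and $t=\hat t(x)$ satisfy $p_s(x)>0$ and $s\sim t$. Hence $p_\theta\le CL\,G(\theta,s)p_t\le CL^2G'(\theta,t)p_t$, and $CL^2$ is a factor for $\hat t$.
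\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

We treat the two models together. Up to a term free of $\theta$, the log-likelihood is
\[
\ell_\theta(x)=\langle\theta,x\rangle-A(\theta),
\]
where $A(\theta)=\|\theta\|^2/2$ or $A(\theta)=\sum_i\ln(1+\e^{\theta_i})$. The mean of $\PP_\theta$ is $m_\theta=\nabla A(\theta)$. On $\Theta$ we have $\alpha I\preceq\nabla^2A\preceq I$, with $\alpha=1$ in the normal model and $\alpha=\e^B/(1+\e^B)^2$ in the logistic one. Let $Z$ be a standard normal vector in the first case and a vector of independent uniform signs in the second, independent of everything else.

For $\theta\in\Theta$ and $x,z\in\RR^N$ put
\[
D_\theta(x)=\max_{t\in\Theta}\ell_t(x)-\ell_\theta(x),\qquad
\psi_\theta(z)=\max_{u\in\Theta-\theta}\Big(\langle z,u\rangle-\frac{\|u\|^2}2\Big),
\]
and $V(\theta)=\EE\psi_\theta(Z)\le N/2$. Then $W(\theta)=\EE_\theta D_\theta(X)$ and $D_\theta(m_\theta)=0$. The function $D_\theta$ is non-negative and convex. Its gradient is $1/\alpha$-Lipschitz, since up to an affine term it is the conjugate of an $\alpha$-strongly convex function.

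For $\tau\ge1$, replacing $u$ by $u/\tau\in\Theta-\theta$ shows that
\begin{equation}\label{eq:scale}
\psi_\theta(\tau z)\le\tau^2\psi_\theta(z).
\end{equation}
The bounds on $\nabla^2A$ and \eqref{eq:scale} give
\begin{equation}\label{eq:quad}
\psi_\theta(z)\le D_\theta(m_\theta+z)\le\alpha\,\psi_\theta(z/\alpha)\le\psi_\theta(z)/\alpha .
\end{equation}
For every convex $f:\RR^N\to\RR$ and $\theta\in\Theta$,
\begin{equation}\label{eq:order}
\EE f(\alpha Z)\le\EE_\theta f(X-m_\theta)\le\EE f(Z),
\end{equation}
and the second inequality holds for all $\theta\in\RR^N$. In the normal model these are equalities. In the logistic model, recall that among centred laws on an interval, the law on its endpoints maximises the expectation of every convex function. Apply this one coordinate at a time, using $[-\alpha,\alpha]\subseteq[-m_{\theta,i},1-m_{\theta,i}]\subseteq[-1,1]$.

From \eqref{eq:scale}--\eqref{eq:order} we obtain
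\begin{equation}\label{eq:WV}
\alpha^2V(\theta)\le W(\theta)\le V(\theta)/\alpha .
\end{equation}

We use two published results.

\emph{Transportation.} Let $\KL(Q\|\PP_s)=\delta<\infty$, and let $(Q_1,Q_2)$ be the pair $Q,\PP_s$ in either order. There is a coupling $Y_1\sim Q_1$, $Y_2\sim Q_2$ with
\begin{equation}\label{eq:transport}
\EE\big\|Y_1-\EE[Y_2\mid Y_1]\big\|^2\le2\delta .
\end{equation}
For the normal law this follows from Talagrand's bound $\EE\|Y_1-Y_2\|^2\le2\delta$ \cite{tal96}. For independent bits it follows from Marton's bound $\EE\sum_i\PP(Y_{1,i}\ne Y_{2,i}\mid Y_1)^2\le2\delta$; see \cite{marton} and, for both orders, \cite[Theorem 1]{samson}.

\emph{Sudakov minoration} \cite{talbook}. There is an absolute constant $c_0>0$ with the following property. If $u_1,\dots,u_n$ are $R$-separated, then $\EE\max_i\langle Z,u_i\rangle$ is at least $c_0R\sqrt{\ln n}$ for normal $Z$. For random signs it is at least $c_0\min\{R\sqrt{\ln n},R^2/\beta\}$, provided that $\|u_i\|_\infty\le\beta$ for all $i$.

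\begin{lemma}\label{lem:compare}
Let $f\ge0$ be convex with a $1/\alpha$-Lipschitz gradient. For $Q_1,Q_2,\delta$ as above,
\[
\EE_{Q_1}f\le2\,\EE_{Q_2}f+4\delta/\alpha .
\]
\end{lemma}

\begin{proof}
Both laws have finite second moments, so all expectations below are finite. From $0\le f(x-\alpha\nabla f(x))\le f(x)-\alpha\|\nabla f(x)\|^2/2$ we get $\|\nabla f\|^2\le2f/\alpha$. Convexity and \eqref{eq:transport} now give
\begin{align*}
\EE f(Y_1)-\EE f(Y_2)&\le\EE\big\langle\nabla f(Y_1),\,Y_1-\EE[Y_2\mid Y_1]\big\rangle\\
&\le\sqrt{\EE f(Y_1)\cdot4\delta/\alpha}\ \le\ \tfrac12\EE f(Y_1)+2\delta/\alpha .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $G$ be a kernel for $(k,C)$, fix $\theta$, and assume that $\Gamma=\EE_\theta\ln C(X)$ is finite. Draw $X\sim\PP_\theta$ and then $S\sim k(\cdot\mid X)$. We first show that $W(S)$ is small on average, and then transfer this to $W(\theta)$.

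\emph{Step 1.} Let $r$ be the law of $S$, and $Q_s$ the law of $X$ given $S=s$. By \eqref{eq:kernel}, $\mathrm dQ_s/\mathrm d\PP_s\le C(x)G(\theta,s)/r(s)$ holds $Q_s$-almost surely. So, by Jensen's inequality,
\begin{equation}\label{eq:kl}
\EE\KL(Q_S\|\PP_S)\le\Gamma+\sum_{s:\,r(s)>0}r(s)\ln\frac{G(\theta,s)}{r(s)}\le\Gamma .
\end{equation}
Next, \eqref{eq:kernel} gives $\sum_sk(s\mid x)p_t(x)/p_s(x)\le C(x)$ almost everywhere, simultaneously for all $t$ in a countable dense subset of $\Theta$. The supremum over $t$ yields $\sum_sk(s\mid x)\e^{D_s(x)}\le C(x)$, and hence $\EE D_S(X)\le\Gamma$.

Apply Lemma~\ref{lem:compare} with $f=D_s$, $Q_1=\PP_s$, $Q_2=Q_s$, and average over $s$:
\begin{equation}\label{eq:WS}
\EE W(S)\le2\Gamma+4\Gamma/\alpha\le6\Gamma/\alpha .
\end{equation}

\emph{Step 2.} Put $\tilde D_s(x)=\EE D_s(x+2Z)$ for $s\in\Theta$. Since $\ell_s$ is affine, the statistic
\[
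F(x)=\tilde D_s(x)-D_s(x)
\]
does not depend on $s$. Using in turn Jensen's inequality, convexity with $D_\theta(m_\theta)=0$, and \eqref{eq:order}, we get
\[
\EE_\theta\tilde D_\theta(X)\ge\EE D_\theta(m_\theta+2Z)\ge2\,\EE D_\theta(m_\theta+Z)\ge2W(\theta).
\]
Thus $\EE_\theta F(X)\ge W(\theta)$.

In the other direction, let $Z'$ be an independent copy of $Z$, and note that $Z'+2Z$ is a convex combination of $3Z'$ and $3Z$. By \eqref{eq:scale}--\eqref{eq:WV},
\[
\EE_s\tilde D_s(X)\le\EE D_s(m_s+Z'+2Z)\le\EE D_s(m_s+3Z)\le\frac{9V(s)}\alpha\le\frac{9W(s)}{\alpha^3}.
\]
Now apply Lemma~\ref{lem:compare} with $f=\tilde D_s$, $Q_1=Q_s$, $Q_2=\PP_s$. As $F\le\tilde D_s$ for every $s$, inequalities \eqref{eq:kl} and \eqref{eq:WS} give
\[
W(\theta)\le\EE F(X)\le\EE\tilde D_S(X)\le\frac{18}{\alpha^3}\,\EE W(S)+\frac{4\Gamma}\alpha\le\frac{112}{\alpha^4}\,\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
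Fix $M\ge1$ with $\alpha M^2/16\ge4/c_0^2+1$ and, in the logistic model, $M>4B/c_0$. For $\rho\in\{1,2,4,\dots\}$ let
\[
\Theta_\rho=\{\theta\in\Theta:V(\theta)\le\rho^2/2\},
\]
and let $\cS_\rho$ be a maximal $M\rho$-separated subset of $\Theta_\rho$.

\emph{Step 1: counting.} Let $\theta\in\Theta_\rho$ and $R\ge M\rho$. If $u\in\Theta-\theta$ and $\|u\|\le2R$, then $v=\rho u/(2R)$ lies in $\Theta-\theta$, and so $\langle Z,v\rangle\le\psi_\theta(Z)+\rho^2/2$. Hence the expected supremum of $\langle Z,u\rangle$ over such $u$ is at most $2R\rho$.

In the logistic model, $\|u\|_\infty\le2B$ and $c_0R^2/(2B)>2R\rho$. So in both models Sudakov minoration shows that an $R$-separated subset of $\Theta$ within distance $2R$ of $\theta$ has at most $L_\rho=\exp(4\rho^2/c_0^2)$ points.

It follows that, for $j\ge1$, a ball of radius $2^jM\rho$ centred in $\Theta_\rho$ contains at most $L_\rho^j$ points of $\cS_\rho$. For $j=1$ take $R=M\rho$. For the induction step take $R=2^jM\rho$, and cover the part of $\Theta_\rho$ in a ball of radius $2R$ by the balls of radius $R$ around a maximal $R$-separated subset of that part.

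\emph{Step 2: the kernel.} Let $\theta\in\Theta$ be arbitrary. If $\cS_\rho$ is non-empty, let $s_0$ be a point of it nearest to $\theta$. Then $\|s-s_0\|\le2\|s-\theta\|$ for all $s\in\cS_\rho$. Grouping the points with $2^{j-1}M\rho\le\|s-s_0\|<2^jM\rho$, we obtain
\[
\sum_{s\in\cS_\rho}\e^{-\alpha\|s-\theta\|^2/4}
\le1+\sum_{j\ge1}L_\rho^j\,\e^{-\alpha4^{j-1}M^2\rho^2/16}\le1+\sum_{j\ge1}\e^{-j}\le2 .
\]
Let $\cS=\bigcup_\rho\cS_\rho$, and let $\rho(s)$ be the least $\rho$ with $s\in\cS_\rho$. Then
\[
G(\theta,s)=\frac{\e^{-\alpha\|s-\theta\|^2/4}}{4\rho(s)}
\]
has row sums at most $1$.

The midpoint of $\theta$ and $s$ lies in $\Theta$, so strong convexity of $A$ gives
\[
\ell_\theta(x)+\ell_s(x)\le2\max_{t\in\Theta}\ell_t(x)-\alpha\|s-\theta\|^2/4 .
\]
Equivalently, $p_\theta(x)\le4\rho(s)\e^{2D_s(x)}G(\theta,s)p_s(x)$. By Lemma~\ref{lem:kernel}, any estimator $\hat s$ on $\cS$ has the factor
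\[
C_0(x)=4\rho(\hat s(x))\exp\big(2D_{\hat s(x)}(x)\big).
\]
Let $\hat s(x)$ be the first point, in a fixed enumeration of $\cS$, that makes this expression at most twice its infimum. Then $C_0(x)\le8\rho(s)\e^{2D_s(x)}$ for every $s\in\cS$.

\emph{Step 3: the expectation.} Let $\eta,\theta,\Delta$ be as in the theorem. The point $\theta$ maximises $\ell_t(m_\eta)$ over $\Theta$, so $\langle m_\eta-m_\theta,t-\theta\rangle\le0$ for all $t\in\Theta$. Hence $D_\theta(m_\eta+z)\le D_\theta(m_\theta+z)$, and \eqref{eq:quad} and \eqref{eq:order} give $\EE_\eta D_\theta(X)\le V(\theta)/\alpha$.

Take the least $\rho$ with $\theta\in\Theta_\rho$, so that $\rho^2\le1+8V(\theta)$. Take $s\in\cS_\rho$ with $\|s-\theta\|\le M\rho$. We have $\|m_\eta-m_\theta\|^2\le2\Delta$, with equality in the normal model and by Pinsker's inequality in each coordinate in the logistic one. Therefore
\[
\EE_\eta(\ell_\theta-\ell_s)\le\langle\theta-s,m_\eta-m_\theta\rangle+\tfrac12\|s-\theta\|^2\le M\rho\sqrt{2\Delta}+\tfrac12M^2\rho^2 .
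\]
Since $D_s=D_\theta+\ell_\theta-\ell_s$, it follows that
\[
\EE_\eta\ln C_0(X)\le\ln(8\rho)+2V(\theta)/\alpha+M^2\rho^2+2M\rho\sqrt{2\Delta}.
\]
By \eqref{eq:WV}, this bound has the required form. Finally, Theorem~\ref{thm:main} with $b=2$ provides a $\frac12$-MDL estimator with the factor $2C_0^2$.
\end{proof}

\section{Proofs for randomness tests}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For $\theta,s\in\cS$ and rational $q>0$, the set
\[
O(\theta,s,q)=\{x:a(s,x)p_\theta(x)>q\,p_s(x)\}
\]
is effectively open, uniformly in $\theta,s,q$. It has positive measure when it is non-empty. Let $G_0(\theta,s)$ be the supremum of the $q$ for which it is non-empty, or $0$ if there are none. Then $G_0$ is l.s.c., and $a(s,x)p_\theta(x)\le G_0(\theta,s)p_s(x)$ for all $x$ whenever $G_0(\theta,s)$ is finite. We show that each of (i)--(iii) is equivalent to
\begin{equation}\label{eq:rows}
\sup_{\theta\in\cS}\sum_{s\in\cS}G_0(\theta,s)<\infty .
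\end{equation}
By Lemma~\ref{lem:kernel}, (i) implies \eqref{eq:rows}.

\emph{Suppose that \eqref{eq:rows} holds}, with the sums bounded by a positive integer $c$. Every function of the form \eqref{eq:plug} then has expectation at most $c$ under $\PP_\theta$ for $\theta\in\cS$. By Fatou's lemma and Definition~\ref{dfn:comp}, the same holds for all $\theta\in\Theta$. This is (i).

The function $s\mapsto\sum_{\theta\in\cS}\um(\theta)G_0(\theta,s)$ is l.s.c.\ and summable. Hence
\begin{equation}\label{eq:univ}
\sum_{\theta\in\cS}\um(\theta)G_0(\theta,s)\le^\times\um(s),
\end{equation}
which gives (iii).

For (ii) we use the standard trimming argument \cite{gacs,pk}. The left-hand side $g(x,y)$ of (ii) is l.s.c., and $\EE_\theta g(X,y)\le c$ for all $\theta$ and $y$. Write $g/(2c)=\sum_ig_i$, where the $g_i(\cdot,y)$ are non-negative, bounded and Lipschitz, and are computable, together with their bounds, uniformly in $i$ and $y$. Then
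\[
f(x\mid\PP,y)=\sum_ig_i(x,y)\,\II\Big\{\sum_{l\le i}\int g_l(\cdot,y)\,\mathrm d\PP<1\Big\}
\]
is a uniform test, and it equals $g/(2c)$ when $\PP\in\cP$. So $g(x,y)\le^\times\uut(x\mid\PP_\theta,y)$ uniformly in $\theta$, which is (ii).

\emph{Suppose that \eqref{eq:rows} fails.} Given $j\ge1$, exhaustive search finds a parameter $\theta_j\in\cS$, a finite set $T_j\subseteq\cS$, positive rationals $q_{js}$ and non-empty basic open sets $O_{js}$, $s\in T_j$, such that
\[
\sum_{s\in T_j}q_{js}>4^j,\qquad O_{js}\subseteq O(\theta_j,s,q_{js}).
\]
If (iii) held, evaluating it at a point of $O_{js}$ would give $\um(\theta_j)q_{js}\le^\times\um(s)$. Summing over $s$ would give $\um(\theta_j)\le^\times4^{-j}$. But $j\mapsto\theta_j$ is computable, so $2^{-j}\le^\times\um(\theta_j)$. Thus (iii) fails.

To refute (ii), compute non-zero bump functions $h_{js}:\cX\to[0,1]$ vanishing outside $O_{js}$. For each $j$ the measures $\PP_s$, $s\in T_j$, are distinct, so we can also compute pairwise disjoint open L\'evy--Prokhorov balls $U_{js}\ni\PP_s$. The function
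\[
f(x\mid\PP,y)=\sum_{j\ge1}2^{-j}\sum_{s\in T_j}\II\{\PP\in U_{js}\}\,\frac{h_{js}(x)}{\int h_{js}\,\mathrm d\PP}
\]
is l.s.c. For each $j$ and $\PP$, at most one inner term is present, so $f$ is a uniform test. By the choice of $O_{js}$,
\[
\EE_{\theta_j}\sum_sa(s,X)f(X\mid\PP_s,y)\ge2^{-j}\sum_{s\in T_j}q_{js}>2^j .
\]
If (ii) held, the function under the expectation would be $\le^\times\uut(X\mid\PP_{\theta_j},y)$, and the expectation would be bounded in $j$. Thus (ii) fails.

The final assertion is the case $C=1$, since $\uut^{\cP}(x\mid y)\le\uut(x\mid\PP_{\hat s(x)},y)$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Let $G$ be a kernel for $(\hat s,C)$, and let $G_0$ be as in the previous proof. Non-empty open sets have positive measure, so $G_0\le G$ on $\cS\times\cS$. We may therefore replace the rows of $G$ indexed by $\cS$ with those of $G_0$ and still have a kernel. By \eqref{eq:univ}, the code $w=\um$ then satisfies \eqref{eq:stat} for some $b>1$. The proof of Theorem~\ref{thm:main}(a) gives the factor $b^{\kappa-1}C^\kappa$.
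\end{proof}

\end{document}
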